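# Learning-Augmented Coordination Mechanisms with Multiple Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-augmented coordination mechanism raises the latencies of a congestion game so that a predicted demand has an efficient equilibrium. With one prediction, that equilibrium can be made optimal. We ask what a single set of latencies can achieve for $k$ predicted demands at once. The original latencies are polynomials of degree at most $d$ with nonnegative coefficients, the modified latencies are nondecreasing, and the added delay counts in the social cost.

For non-atomic games we determine the best worst-case guarantee exactly, for all $d$ and $k$. It lies between $P_d^{1-1/k}$ and $\mathrm e\cdot P_d^{1-1/k}$, where $P_d$ is the Price of Anarchy. For affine latencies and two predictions it equals $1.1939\ldots$. More generally, a single inequality decides which guarantees, one per prediction, can be achieved together with a given robustness for potential minimizers. For atomic games and every fixed $k\ge2$, the best guarantee is $\Theta((d/\ln d)^{1-1/k})$. This is the non-atomic order, although the Prices of Stability of the two models differ by a factor of order $\ln d$.

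## 1 Introduction

The inefficiency of equilibria in congestion games is well understood. For non-atomic games with polynomial latencies of degree $d$, the *Price of Anarchy* (PoA) is a number $P_d\sim d/\ln d$, equal to $4/3$ in the affine case, and Pigou's two-link network attains it [RT02, Rou03]. In atomic games the best equilibrium can cost $\Theta(d)$ times the optimum [CG16]. This ratio is the *Price of Stability* (PoS).

**Coordination Mechanisms.** A coordination mechanism increases latencies before the demand is known, and the added delay is part of the social cost [CKN09, CMP14]. Christodoulou, Christoforidis, Sgouritsa and Vlachos [CCSV26b] give the mechanism a prediction of the demand. Their POTENTIAL mechanism places one jump in each latency function. It can make the optimum of the predicted demand an equilibrium at no extra cost, and it retains a bounded guarantee for every other demand. They also show that optimality at one demand can force a loss of $4/3$ at an arbitrarily close one.

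Two demands can therefore compete for the same latency functions. This matters when a forecast has several modes, such as a morning peak, an evening peak and a weekend, or when several predictors disagree. We study the resulting question.

> *Given $k$ predicted demands, how efficient can one coordination mechanism be on all of them?*

### 1.1 Contributions

A mechanism is *$\alpha$-consistent* if each predicted demand has an equilibrium whose modified cost is at most $\alpha$ times the original optimum. It is *$\rho$-robust* if, for every demand, all potential minimizers satisfy this bound with factor $\rho$. Section 2 gives the formal definitions. Modified latencies are always required to be nondecreasing.

The answer is expressed through the optimal cost of a Pigou network with unit demand and latencies $x^d$ and $T$:

$$\phi(T)=\min_{0\le y\le1}\{y^{d+1}+T(1-y)\}=\begin{cases}T\left(1-\frac d{d+1}\left(\frac T{d+1}\right)^{1/d}\right),&0\le T\le d+1,\\ 1,&T\ge d+1.\end{cases}$$

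The function $\phi$ is nondecreasing. The ratio $R(T)=T/\phi(T)$ is strictly increasing, with $R(1)=P_d$ and $R(d+1)=d+1$.

#### 1.1.1 Positive Results

**Non-atomic games.** Fix a confidence parameter $\beta\in[1,d+1]$ and targets $1\le\alpha_1\le\dots\le\alpha_k\le R(\beta)$. We give a mechanism, STAIRCASE, that is $R(\beta)$-robust and meets target $\alpha_j$ on prediction $j$, for every $j$, whenever

$$\alpha_1\,\phi\big(\alpha_2\,\phi(\cdots\alpha_k\,\phi(\beta)\cdots)\big)\ \ge\ 1\tag{$*$}$$

(Theorem 1). Let $\alpha_{d,k}$ be the common target that gives equality in $(*)$ for $\beta=d+1$. Theorem 2 shows that this is the optimal consistency, and that

$$P_d^{\,1-1/k}\ \le\ \alpha_{d,k}\ \le\ \frac{k}{(k!)^{1/k}}\,P_d^{\,1-1/k}.$$

Up to a factor of $\mathrm e$, a list of $k$ candidate demands thus lets the designer divide the PoA by its $k$-th root.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $P_d$ |
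|---|---|---|---|---|---|
| $d=1$ | 1 | 1.194 | 1.261 | 1.293 | 1.333 |
| $d=2$ | 1 | 1.344 | 1.474 | 1.537 | 1.626 |
| $d=4$ | 1 | 1.581 | 1.829 | 1.955 | 2.151 |

*Table 1: The optimal consistency $\alpha_{d,k}$ in non-atomic games, rounded. The column $k=1$ is known [CMP14, CCSV26b].*

**Atomic games.** For every fixed $k\ge2$, a second mechanism, HALVING, has consistency $O((d/\ln d)^{1-1/k})$ and robustness $O(d^2\ln^{2k-2}d)$ (Theorem 3).

#### 1.1.2 Impossibility Results

Condition $(*)$ is also necessary, in both models (Theorem 4). It therefore describes the whole non-atomic trade-off. It also shows that the consistency of HALVING is optimal up to a factor depending only on $k$. For $\beta=d+1$ the lower bound needs no robustness assumption, so in non-atomic games robustness $d+1$ comes for free.

These are worst-case statements over all congestion games. In the hard instance, different predictions activate different commodities. We do not determine the optimum when the predictions are different rates of a single commodity, nor the exact atomic value.

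#### 1.1.3 Techniques

**Design.** One could run POTENTIAL once per prediction and keep the largest latency. A load just above another prediction's threshold is then overcharged by a factor of up to $\beta$, and the resulting bound $R(\beta)$ is never below the PoA.

STAIRCASE instead places $k$ successive jumps on each resource. The order in which the predictions load a resource varies between resources, and it depends on the jumps themselves. We resolve this circularity with an auxiliary game *whose players are the predictions*. Its equilibrium supplies all thresholds at once.

**Analysis.** The jump heights are chosen so that a prediction satisfies the same per-resource inequality wherever it falls in the order. A variational inequality then bounds its cost. Atomic games lack the convexity that this argument uses. For them we minimize a joint potential, built from a surcharge that at least doubles at every threshold.

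### 1.2 Further Related Work

**Coordination mechanisms.** Without predictions, discontinuous latencies improve on $4/3$ for parallel links with affine latencies, whereas continuous ones do not [CMP14]. See also [WYC16]. With one prediction, [CCSV26a] obtains optimal consistency with tight robustness on parallel links.

The closest work is [CCSV26b]. For one prediction it proves consistency $1/\phi(\beta)$ and robustness $\beta(d+1)$ in general non-atomic games, together with an atomic analogue. For $k=1$ and $\alpha_1=1/\phi(\beta)$, STAIRCASE is their mechanism, and Theorem 1 lowers the robustness bound to $R(\beta)\le d+1$. Our subject is $k\ge2$. We reuse their observation that a potential minimizer survives when latencies are lowered below its loads.

**Approximate potentials and tolls.** The auxiliary latencies $h^T$ of Section 3 and the bound $1/\phi(\beta)$ originate in the study of approximate equilibria [CKS11]. Our use of variational inequalities follows [CSS04]. Demand-independent tolls [CKS18] serve many demands at once, but their payments are excluded from the social cost.

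**Multiple predictions.** These have been studied for rent-or-buy [GP19], online covering [AGKP22], matching and scheduling [DILMV22], and contract scheduling [ABDS24]. We know of no earlier treatment for coordination mechanisms.

## 2 Model and Notation

**Congestion games.** There is a finite set $E$ of resources. Resource $e$ has latency $\ell_e(x)=\sum_{p=0}^da_{e,p}x^p$, where $d\ge1$ and $a_{e,p}\ge0$. We write $c_e(x)=x\ell_e(x)$ and $[k]=\{1,\dots,k\}$.

Each *commodity* has a family of strategies, which are subsets of $E$. A *demand* $r$ assigns to each commodity a divisible amount of traffic in the non-atomic model, and a number of players in the atomic model. Let $X(r)$ be the set of feasible load vectors $x=(x_e)_{e\in E}$. It is a polytope in the first model and a finite set in the second. The social cost is $C(x)=\sum_ec_e(x_e)$, and $C_{opt}(r)$ is its minimum over $X(r)$.

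**Equilibria and potentials.** Let $g=(g_e)$ be nondecreasing latencies, left-continuous in the non-atomic model. A non-atomic flow is a (user) *equilibrium* [BS94] if

$$\sum_{e\in s\setminus s'}g_e(x_e)\le\sum_{e\in s'\setminus s}g_e(x_e^+)$$

whenever a commodity uses strategy $s$ and has $s'$ available. Here $g_e(x^+)$ is the right limit. Replacing $x_e^+$ by $x_e+1$ gives the pure Nash equilibria of the atomic model.

The potential $\Phi^g(x)$ is $\sum_e\int_0^{x_e}g_e(t)\,dt$ in the non-atomic model and $\sum_e\sum_{t=1}^{x_e}g_e(t)$ in the atomic one [Ros73]. In both, a violation of the equilibrium condition gives a move that lowers the potential. Hence potential minimizers are equilibria.

**Mechanisms with $k$ predictions.** A mechanism receives the game and demands $\bar r^1,\dots,\bar r^k$. It outputs nondecreasing latencies $\hat\ell_e\ge\ell_e$, left-continuous in the non-atomic model. We write $\hat C(x)=\sum_ex_e\hat\ell_e(x_e)$ and $\hat\Phi=\Phi^{\hat\ell}$. The following properties must hold for every input.

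- **$(\alpha_1,\dots,\alpha_k)$-consistency.** For each $j$, some equilibrium of the modified game with demand $\bar r^j$ has $\hat C\le\alpha_jC_{opt}(\bar r^j)$. If all targets equal $\alpha$, we say $\alpha$-consistent.
- **$\rho$-robustness.** For every demand $r$, every minimizer of $\hat\Phi$ on $X(r)$ has $\hat C\le\rho\,C_{opt}(r)$.

A $\rho$-robust mechanism meets every target above $\rho$, so we only consider targets $\alpha_j\le\rho$. As in [CCSV26b], our upper bounds are attained by potential minimizers. Our lower bounds hold for every equilibrium.

Monotonicity is also assumed in [CMP14] and in the error-tolerance lower bounds of [CCSV26b]. Without it the non-atomic question is trivial: charge the marginal cost $c_e'$ everywhere except at the $k$ optimal loads, and charge $\ell_e$ there.

## 3 Non-atomic Congestion Games

The main result of this section is the sufficiency of $(*)$.

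**Theorem 1.** *Let $\beta\in[1,d+1]$ and $1\le\alpha_1\le\dots\le\alpha_k\le R(\beta)$ satisfy $(*)$. In non-atomic games, STAIRCASE is $(\alpha_1,\dots,\alpha_k)$-consistent and $R(\beta)$-robust.*

For equal targets $\alpha$ and $\beta=d+1$, the left side of $(*)$ is continuous and strictly increasing in $\alpha$. It is at most $1$ at $\alpha=1$. It exceeds $1$ at $\alpha=P_d$, because $P_d\,\phi(T)>1$ for $T>1$. Thus $\alpha_{d,k}$ is well defined and lies in $[1,P_d)$.

**Theorem 2.** *In non-atomic games with $k$ predictions, the optimal consistency is $\alpha_{d,k}$, and it is attained with robustness $d+1$. For all $d,k\ge1$,*

$$P_d^{\,1-1/k}\le\alpha_{d,k}\le\frac k{(k!)^{1/k}}\,P_d^{\,1-1/k}.$$

*For fixed $k$, the ratio of $\alpha_{d,k}$ to the upper bound tends to $1$ as $d\to\infty$.*

For $d=1$ we have $\phi(T)=T-T^2/4$ on $[0,2]$. Theorems 1 and 4 with $\beta=2$ give the following.

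**Corollary 1.** *In non-atomic affine games, targets $1\le\alpha_1\le\alpha_2\le2$ are achievable for two predictions if and only if $\alpha_1\alpha_2(4-\alpha_2)\ge4$.*

Section 3.1 defines the mechanism, Section 3.2 illustrates it, and Section 3.3 proves both theorems.

### 3.1 The STAIRCASE Mechanism

For $T\in[1,d+1]$ let

$$h_e^T(x)=\sum_{p=0}^d\min\{T,p+1\}\,a_{e,p}x^p.$$

This is nondecreasing in $T$ and in $x$. It satisfies $h^1_e=\ell_e$, $h_e^{d+1}=c_e'$ and $h^T_e\le T\ell_e$.

Each set $A\subseteq[k]$ of predictions receives a *level*:

$$T_\emptyset=\beta,\qquad T_A=\alpha_i\,\phi(T_{A\setminus\{i\}})\quad\text{where } i=\min A.$$

Condition $(*)$ says that $T_{[k]}\ge1$. The next lemma, proved in Appendix A, allows the predictions to appear in any order on a resource.

**Lemma 1.** *If $j\notin A$, then $T_{A\cup\{j\}}\le T_A$ and $T_{A\cup\{j\}}\le\alpha_j\phi(T_A)$. In particular, under $(*)$ all levels lie in $[1,\beta]$.*

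Given load vectors $x^j\in X(\bar r^j)$ for $j\in[k]$, let

$$A_e(t)=\{j\in[k]:x_e^j\ge t\}\tag{1}$$

be the set of predictions that reach load $t$ on $e$. The *virtual latency* of prediction $j$ is

$$g_e^j(t)=h_e^{T_{A_e(t)\setminus\{j\}}}(t).$$

It depends only on the vectors $x^i$ with $i\ne j$. It is left-continuous, and it is nondecreasing by Lemma 1, since $A_e(t)$ shrinks as $t$ grows.

**Definition 1** (STAIRCASE). Choose $x^1,\dots,x^k$ such that each $x^j$ minimizes $\Phi^{g^j}$ on $X(\bar r^j)$. Output

$$\hat\ell_e(t)=h_e^{T_{A_e(t)}}(t).$$

These latencies are likewise nondecreasing and left-continuous, and $\ell_e\le\hat\ell_e\le h_e^\beta$.

**Lemma 2.** *Vectors as in Definition 1 exist, and each $x^j$ minimizes $\hat\Phi$ on $X(\bar r^j)$.*

*Proof.* Consider the game in which player $j$ picks $x^j\in X(\bar r^j)$ and pays $\Phi^{g^j}(x^j)$. This cost is convex in $x^j$. It is also jointly continuous: changing some $x_e^i$ by $\epsilon$ changes a bounded integrand, or the range of integration, only on an interval of length $\epsilon$.

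A game with finitely many players, nonempty compact convex strategy sets in Euclidean space, and continuous costs that are convex in the player's own strategy has a pure equilibrium [Rosen65]. This proves existence.

We have $\hat\ell_e(t)=g_e^j(t)$ for $t>x_e^j$, and $\hat\ell_e(t)\le g_e^j(t)$ for $t\le x_e^j$. Therefore every $y\in X(\bar r^j)$ satisfies

$$\hat\Phi(y)-\hat\Phi(x^j)\ge\Phi^{g^j}(y)-\Phi^{g^j}(x^j)\ge0.\qquad\square$$

**Remark 1.** For equal targets, the thresholds solve a convex program. In this case $T_A=T_{|A|}$ depends only on $|A|$. Let $H_{e,i}(x)=\int_0^xh_e^{T_{i-1}}(t)\,dt$ and

$$F=\sum_e\max_\pi\sum_{i=1}^kH_{e,i}\big(x_e^{\pi(i)}\big),$$

where $\pi$ ranges over the permutations of $[k]$. The function $F$ is convex. Each $H_{e,i}-H_{e,i+1}$ is nondecreasing, so the maximum is attained by listing the loads in decreasing order. Hence $F=\sum_e\int_0^\infty\sum_{i=0}^{|A_e(t)|-1}h_e^{T_i}(t)\,dt$, and $F-\Phi^{g^j}(x^j)$ does not depend on $x^j$. Any minimizer of $F$ is therefore a valid choice in Definition 1.

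The analysis uses two further lemmas.

**Lemma 3** (Variational inequality). *Let $g$ be nondecreasing and left-continuous, let $x$ minimize $\Phi^g$ on $X(r)$, and let $y\in X(r)$. There are numbers $\tau_e\in[g_e(x_e),g_e(x_e^+)]$ with $\sum_e\tau_e(x_e-y_e)\le0$.*

*Proof.* Take $\tau_e=g_e(x_e^+)$ if $y_e>x_e$, and $\tau_e=g_e(x_e)$ otherwise. Then $\sum_e\tau_e(y_e-x_e)$ is the one-sided derivative of $\Phi^g$ at $x$ in the direction $y-x$, which is nonnegative. $\square$

**Lemma 4** (Pigou inequality). *Let $T\in[1,d+1]$, $x,y\ge0$ and $h_e^T(x)\le\tau\le h_e^{d+1}(x)$. Then*

$$\phi(T)\,c_e(x)\le c_e(y)+\tau(x-y).$$

*Proof.* The right side is affine in $\tau$ and $\phi$ is nondecreasing. It is therefore enough to treat $\tau=h_e^T(x)$ for every $T\in[1,d+1]$. By linearity we may take $\ell_e(x)=x^p$.

If $T\ge p+1$, then $\tau=c_e'(x)$. By convexity the right side is at least $c_e(x)$, and $\phi(T)\le1$.

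If $T<p+1$, then $p\ge1$ and the case $x=0$ is trivial. By homogeneity let $x=1$. The right side is $y^{p+1}+T(1-y)$. Its minimum is attained at some $y\le1$, where it is at least $y^{d+1}+T(1-y)\ge\phi(T)$. $\square$

### 3.2 Warmup - Affine Latencies

Let $d=1$, $k=2$ and $\beta=2$. Let both targets equal the root $\alpha=1.1939\ldots$ of $\alpha^2(4-\alpha)=4$. A latency $at+b$ becomes

$$\hat\ell_e(t)=\begin{cases}at+b,&t\le\min\{x_e^1,x_e^2\},\\ \alpha at+b,&\min\{x_e^1,x_e^2\}<t\le\max\{x_e^1,x_e^2\},\\ 2at+b,&t>\max\{x_e^1,x_e^2\}.\end{cases}$$

To see why this treats both predictions equally, take $a=1$, $b=0$ and distinct thresholds.

- The prediction with the smaller load $x$ pays $x^2$ and has virtual latency $\tau=\alpha x$. Here $y^2+\tau(x-y)\ge(\alpha-\alpha^2/4)x^2=x^2/\alpha$.
- The prediction with the larger load $x$ pays $\alpha x^2$ and has virtual latency $\tau=2x$. Here $y^2+\tau(x-y)\ge x^2$.

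In either position, the payment is at most $\alpha\,(y^2+\tau(x-y))$ for every $y$. After summing over the resources, Lemma 3 removes the terms $\tau(x-y)$.

### 3.3 Bounded-degree Polynomials

*Proof of Theorem 1.* **Consistency.** Fix $j$, write $x=x^j$, and let $y$ be optimal for $\bar r^j$. By Lemma 2, $x$ is an equilibrium of the modified game. Let $\tau$ be given by Lemma 3 for the latencies $g^j$.

Fix $e$ and put $B=A_e(x_e)\setminus\{j\}$. Then $A_e(x_e)=B\cup\{j\}$ and $h_e^{T_B}(x_e)\le\tau_e\le h_e^{d+1}(x_e)$. Lemmas 1 and 4 give

$$x_e\hat\ell_e(x_e)\le T_{B\cup\{j\}}\,c_e(x_e)\le\alpha_j\phi(T_B)\,c_e(x_e)\le\alpha_j\big(c_e(y_e)+\tau_e(x_e-y_e)\big).$$

Summing over $e$ yields $\hat C(x)\le\alpha_jC(y)$.

**Robustness.** For an arbitrary demand, let $x$ minimize $\hat\Phi$ and let $y$ be optimal. Let $\tau$ be given by Lemma 3 for $\hat\ell$, so that $\hat\ell_e(x_e)\le\tau_e\le h_e^\beta(x_e)$. The inequality

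$$x_e\tau\le R(\beta)\big(c_e(y_e)+\tau(x_e-y_e)\big)$$

holds at $\tau=0$. It holds at $\tau=h_e^\beta(x_e)$ by Lemma 4, since $x_eh_e^\beta(x_e)\le\beta c_e(x_e)=R(\beta)\phi(\beta)c_e(x_e)$. Both sides are affine in $\tau$, so it holds at $\tau_e$. Summing gives $\hat C(x)\le\sum_ex_e\tau_e\le R(\beta)C(y)$. $\square$

*Proof of Theorem 2.* The first statement follows from Theorem 1 and Theorem 4 below, with $\beta=d+1$.

For the bounds, write $\alpha=\alpha_{d,k}$, and set $t_k=d+1$ and $t_{j-1}=\alpha\phi(t_j)$. Then $t_0=1$ and $t_{k-1}=\alpha\le t_k$. Since $\phi$ is nondecreasing, $t_0\le t_1\le\dots\le t_k$. Multiplying the identities $t_j/t_{j-1}=R(t_j)/\alpha$ for $1\le j\le k-1$ gives

$$\alpha^k=\prod_{j=1}^{k-1}R(t_j).\tag{2}$$

Each factor is at least $R(1)=P_d$, which proves the lower bound.

Let $z_j=\ln((d+1)/t_j)$. The differences $z_{j-1}-z_j=\ln(R(t_j)/\alpha)$ are nondecreasing in $j$, and $z_k=0$. Hence $z_j\ge(1-j/k)z_0$. Moreover $1/R(t_j)=w(z_j)$, where

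$$w(z)=1-\tfrac d{d+1}\,\mathrm e^{-z/d}$$

is positive, increasing and concave on $[0,\infty)$. So $w(z_j)\ge(1-j/k)w(z_0)$, that is, $R(t_j)\le\frac k{k-j}P_d$ for $j<k$. By (2), $\alpha^k\le\frac{k^k}{k!}P_d^{k-1}$.

Finally, fix $k$ and let $d\to\infty$. The $k$ differences $z_{j-1}-z_j$ sum to $\ln(d+1)$, and any two of them differ by at most $\ln((d+1)/P_d)=O(\ln\ln d)$. For $j<k$ this gives $z_j\sim(1-j/k)\ln d$ and $w(z_j)\sim z_j/d$. Thus $R(t_j)\sim\frac k{k-j}P_d$, and (2) completes the proof. $\square$

## 4 Atomic Congestion Games

In this section $k\ge2$ and $d\ge3$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $k$. We write $\Lambda=(d/\ln d)^{1-1/k}$.

**Theorem 3.** *In atomic games with $k$ predictions, HALVING is $O(\Lambda)$-consistent and $O(d^2\ln^{2k-2}d)$-robust. The optimal consistency is $\Theta(\Lambda)$.*

Section 4.1 defines the mechanism and Section 4.2 analyzes it. The mechanism uses optimal profiles and a global minimizer, and we make no claim about its running time.

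### 4.1 The HALVING Mechanism

We split every resource into its monomials and add up their modified latencies at the end. So we may assume that each latency has the form $ax^p$ with $0\le p\le d$.

Order the predictions so that $C_{opt}(\bar r^1)\le\dots\le C_{opt}(\bar r^k)$. Let $y^j$ be an optimal load vector for $\bar r^j$, and let $z_e=\max_jy_e^j$. The following functions take the place of the levels. They are constructed in Appendix A.

**Lemma 5.** *Let $\ell(x)=ax^p$ with $a\ge0$ and $0\le p\le d$, let $c(x)=x\ell(x)$, and let $z\ge0$. There are nondecreasing functions $\ell\le g_0\le g_1\le\dots\le g_k$ on $[0,\infty)$ such that, with $G_j(x)=\int_0^xg_j(t)\,dt$:*

1. *For all $x\geq 0$, we have $xg_{j-1}(x)\le O(\Lambda)\,G_j(x)$ if $1\le j<k$, and $xg_{k-1}(x)\le O(\Lambda)\,(G_k(x)+c(z))$.*
2. *We have $g_k(x)\le O(p+1)\,\ell(x)$ for $x\le z$, and $g_k(x)\le O((p+1)\ln^{k-1}d)\,\ell(x)$ for all $x$.*

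Apply the lemma to $\ell_e$ and $z_e$ to obtain $g_{e,j}$ and $G_{e,j}$. Integrating part 2 gives

$$G_{e,k}(x)\le O(1)\,c_e(x)\ \text{ for }x\le z_e,\qquad G_{e,k}(x)\le O(\ln^{k-1}d)\,c_e(x)\ \text{ for all }x.\tag{3}$$

For integers $t\ge1$, put $\gamma_{e,j}(t)=G_{e,j}(t)-G_{e,j}(t-1)$. This is nondecreasing in $t$ and in $j$, and it is at most $g_{e,j}(t)$. For $A\subseteq[k]$ define the *surcharge*

$$\sigma_e(t,A)=2^{-|A|}\,\gamma_{e,\,\min A-1}(t),\qquad\text{where }\min\emptyset=k+1.$$

Enlarging the set at least halves the surcharge:

$$\sigma_e(t,A)\le\tfrac12\,\sigma_e(t,B)\qquad\text{whenever }B\subsetneq A.\tag{4}$$

**Definition 2** (HALVING). Let $n$ be the largest number of players in a prediction. With $A_e(t)$ as in (1), choose vectors $x^j\in X(\bar r^j)$ that jointly minimize

$$\Psi(x^1,\dots,x^k)=\sum_{j=1}^k\Phi^\ell(x^j)-\sum_e\sum_{t=1}^n\sigma_e(t,A_e(t)).$$

Output $\hat\ell_e(t)=\ell_e(t)+\sigma_e(t,A_e(t))$ for all $t\ge1$.

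The output is nondecreasing, because $\sigma_e(t,A)$ is nondecreasing in $t$ and nonincreasing in $A$, and $A_e(t)$ shrinks as $t$ grows.

**Lemma 6.** *Each $x^j$ minimizes $\hat\Phi$ on $X(\bar r^j)$.*

*Proof.* Replace $x^j$ by any $x'\in X(\bar r^j)$. We examine the change in $\Psi$ for each pair $(e,t)$, writing $A=A_e(t)$.

If $x_e^j<t\le x'_e$, the pair raises $\Psi$ by

$$\ell_e(t)+\sigma_e(t,A)-\sigma_e(t,A\cup\{j\})\le\hat\ell_e(t).$$

If $x'_e<t\le x_e^j$, it lowers $\Psi$ by

$$\ell_e(t)+\sigma_e(t,A\setminus\{j\})-\sigma_e(t,A)\ge\hat\ell_e(t),$$

where we used (4). No other pair contributes. Hence $\hat\Phi(x')-\hat\Phi(x^j)$ is at least the change in $\Psi$, which is nonnegative. $\square$

### 4.2 Bounded-degree Polynomials

*Proof of Theorem 3.* **Consistency.** Fix $j$. By Lemma 6, $x^j$ is an equilibrium. We first bound its auxiliary potential.

**Claim 1.** $\sum_eG_{e,j}(x_e^j)\le O(1)\,C(y^j)$.

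*Proof.* Replace $x^1,\dots,x^j$ simultaneously by $y^1,\dots,y^j$, and let $A'_e(t)$ be the resulting sets. Put $B_e(t)=A_e(t)\setminus[j]$, which is contained in both $A_e(t)$ and $A'_e(t)$. The minimality of $\Psi$ and the nonnegativity of $\Phi^\ell$ give

$$\sum_{e,t}\big[\sigma_e(t,B_e(t))-\sigma_e(t,A_e(t))\big]\le\sum_{i\le j}\Phi^\ell(y^i)+\sum_{e,t}\big[\sigma_e(t,B_e(t))-\sigma_e(t,A'_e(t))\big].$$

Every bracket on the left is nonnegative. If $t\le x_e^j$, then $B_e(t)\subsetneq A_e(t)$. By (4), the bracket is then at least $\frac12\sigma_e(t,B_e(t))\ge2^{-k}\gamma_{e,j}(t)$, because $|B_e(t)|\le k-1$ and $\min B_e(t)>j$. So the left side is at least $2^{-k}\sum_eG_{e,j}(x_e^j)$.

A bracket on the right is at most $\gamma_{e,k}(t)$, and it vanishes unless $t\le y_e^i$ for some $i\le j$. So the right side is at most

$$\sum_{i\le j}\Big(C(y^i)+\sum_eG_{e,k}(y_e^i)\Big)\le O(1)\sum_{i\le j}C(y^i)\le O(1)\,C(y^j).$$

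Here we used $y_e^i\le z_e$ with (3), and then the order of the predictions. $\square$

Let $x=x^j$. If $x_e\ge1$, then $j\in A_e(x_e)$ implies

$$\hat\ell_e(x_e)\le\ell_e(x_e)+g_{e,j-1}(x_e)\le2g_{e,j-1}(x_e).$$

For $j<k$, part 1 of Lemma 5 and Claim 1 now give $\hat C(x)\le O(\Lambda)\,C(y^j)$. For $j=k$ there is an additional term $O(\Lambda)\sum_ec_e(z_e)$. Since $\sum_ec_e(z_e)\le\sum_iC(y^i)\le kC(y^k)$, the same bound holds.

**Robustness.** For an arbitrary demand, let $x$ minimize $\hat\Phi$ and let $y$ be optimal. Part 2 of Lemma 5 gives $\hat C(x)\le O(d\ln^{k-1}d)\,C(x)$. By the inequality $\sum_{t=1}^mt^p\ge m^{p+1}/(p+1)$ and by (3),

$$\frac{C(x)}{d+1}\le\Phi^\ell(x)\le\hat\Phi(x)\le\hat\Phi(y)\le C(y)+\sum_eG_{e,k}(y_e)\le O(\ln^{k-1}d)\,C(y).$$

Combining the two bounds proves the robustness guarantee.

**Optimality.** By Theorem 4, no mechanism for atomic games has consistency below $\alpha_{d,k}$. By Theorem 2, $\alpha_{d,k}\ge P_d^{1-1/k}=\Theta(\Lambda)$. $\square$

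## 5 Impossibility Results

We now show that $(*)$ is necessary. The instance consists of Pigou networks that share their congestible link. Whatever latency the mechanism assigns to that link at full load, one of the networks performs badly.

**Theorem 4.** *Let $\beta\in[1,d+1]$ and $1\le\alpha_1\le\dots\le\alpha_k\le R(\beta)$, and suppose that $(*)$ fails. Then no mechanism, for non-atomic or for atomic games, is both $(\alpha_1,\dots,\alpha_k)$-consistent and $R(\beta)$-robust. If $\beta=d+1$, no mechanism is $(\alpha_1,\dots,\alpha_k)$-consistent, whatever its robustness.*

*Proof.* **Parameters.** By continuity there is $\theta>1$ such that the positive numbers

$$b_k=\theta\beta,\qquad b_{j-1}=\theta\alpha_j\phi(b_j)\quad(j=k,\dots,1)$$

satisfy $b_0\le1$.

Write $\rho=R(\beta)$ and choose $\kappa$ with $1<\kappa<R(b_k)/\rho$. Extend the sequence by $b_j=\kappa b_{j-1}$ for $k<j\le m$, where $m\ge k$ is large enough that $b_m>\rho$. For these $j$ we have $b_{j-1}/\phi(b_j)=R(b_j)/\kappa>\rho$. Finally, put $b_{m+1}=\infty$, $\phi(\infty)=1$, and $\alpha_j=\rho$ for $j>k$. Then

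$$b_{j-1}>\alpha_j\,\phi(b_j)\qquad\text{for }1\le j\le m+1.\tag{5}$$

**Non-atomic games.** Resource $e_0$ has latency $x^d$. For $1\le j\le m$, resource $e_j$ has constant latency $b_j$, and commodity $j$ has the strategies $\{e_0\}$ and $\{e_j\}$. Commodity $m+1$ has the single strategy $\{e_0\}$. Let $r^j$ consist of one unit of commodity $j$ and nothing else, so that $C_{opt}(r^j)=\phi(b_j)$. The predictions are $r^1,\dots,r^k$.

Fix any mechanism and let $L=\hat\ell_{e_0}(1)$. Then $L\ge1\ge b_0$. Let $j$ be the first index with $L<b_j$, so that $j\ge1$ and $L\ge b_{j-1}$.

Under demand $r^j$, traffic on $e_j$ would pay at least $b_j$. By monotonicity it would pay at most $L$ after moving to $e_0$. Hence the only equilibrium sends all traffic through $e_0$. By (5), its cost is

$$L\ge b_{j-1}>\alpha_j\,C_{opt}(r^j).$$

This violates consistency if $j\le k$, and robustness if $j>k$.

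If $\beta=d+1$, then $\phi(b_k)=1=\phi(\infty)$. We may therefore replace $b_k$ by $\infty$ and take $m=k-1$ without affecting (5). The violation is then always one of consistency.

**Atomic games.** Replace each unit of traffic by $n$ players, give $e_0$ the latency $(x/n)^d$, and let $L=\hat\ell_{e_0}(n)$. With $j$ chosen as before, the only equilibrium for $r^j$ places all players on $e_0$ and costs $nL\ge nb_{j-1}$. For every index $j$, we have $C_{opt}(r^j)/n\to\phi(b_j)$ as $n\to\infty$. The finitely many inequalities (5) are strict, so the conclusion holds for large $n$. $\square$

**Remark 2.** The first statement also holds for network games in which any pair of vertices may carry demand. Draw $e_0$ from a vertex $v$ to the sink, draw $e_j$ from a source $s_j$ to the sink, and join $s_j$ to $v$ by an edge of latency zero. A robust mechanism cannot raise that edge, because demand from $s_j$ to $v$ has optimal cost zero.

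**Remark 3.** Take $k=2$, $\beta=d+1$ and $\alpha_1=1$. Condition $(*)$ becomes $\phi(\alpha_2)\ge1$, which forces $\alpha_2=d+1>P_d$. A mechanism that is always optimal for its first prediction therefore has a worse guarantee for its second than the unmodified non-atomic game has.

## A Arithmetic Lemmas

*Proof of Lemma 1.* We prove both inequalities by induction on $|A|$. For $A=\emptyset$ we have $T_{\{j\}}=\alpha_j\phi(\beta)\le\beta$, because $\alpha_j\le R(\beta)$.

Now let $A\ne\emptyset$. Put $i=\min A$, $B=A\setminus\{i\}$ and $u=\phi(T_B)>0$, so that $T_A=\alpha_iu$.

If $j<i$, then $T_{A\cup\{j\}}=\alpha_j\phi(T_A)$ by definition. By induction $T_A\le T_B$, and $\alpha_j\le\alpha_i$. Hence this value is at most $\alpha_i\phi(T_B)=T_A$.

If $j>i$, then $T_{A\cup\{j\}}=\alpha_i\phi(T_{B\cup\{j\}})$. By induction, $T_{B\cup\{j\}}\le T_B$ and $T_{B\cup\{j\}}\le\alpha_ju$. The first bound gives $T_{A\cup\{j\}}\le T_A$. The second gives

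$$T_{A\cup\{j\}}\le\alpha_i\phi(\alpha_ju)\le\alpha_j\phi(\alpha_iu)=\alpha_j\phi(T_A),$$

where the middle step holds because $\phi(t)/t$ is decreasing and $\alpha_i\le\alpha_j$. $\square$

*Proof of Lemma 5.* By scaling we may take $a=1$. If $p\le2$, set $g_j=\ell$ for all $j$. Then $xg_{j-1}(x)\le3G_j(x)$, and both parts hold.

Let $p\ge3$ and $\lambda=(p/\ln p)^{1-1/k}$, so that $\lambda\le\Lambda$. For $\delta\in(0,1]$ define

$$(D_\delta g)(x)=\frac{g((1+\delta)x)}{\lambda\delta}.$$

If $g$ is nonnegative and nondecreasing, so is $D_\delta g$. Integrating only over $[x/(1+\delta),x]$ shows that

$$xg(x)\le2\lambda\int_0^x(D_\delta g)(t)\,dt.\tag{6}$$

Let $w=(1+1/p)^kz$, so that $w^p\le\mathrm e^kz^p$. Put

$$u_0(x)=\min\{x,w\}^p,\qquad v_0(x)=x^p\,\mathbf 1[x>w].$$

Both are nondecreasing, and $u_0+v_0\ge\ell$. With $\delta=\ln p/(k^2p)$, define $u_i=D_\delta^{\,i}u_0$ for $i\le k-1$, and $v_i=D_{1/p}^{\,i}v_0$ for $i\le k$.

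We have $1/(\lambda\delta)=k^2(p/\ln p)^{1/k}\ge1$, and the $(k-1)$-th power of this number is $O(\lambda)$. Also $(1+\delta)^{ip}\le p^{1/k}$ and $\lambda p^{1/k}\le p$. Therefore

$$u_i(x)\le O(\lambda)\,z^p\quad\text{and}\quad u_i(x)\le O(p)\,x^p\qquad(i\le k-1).\tag{7}$$

Similarly, $p/\lambda\ge1$, $(p/\lambda)^k=p\ln^{k-1}p$ and $(1+1/p)^{ip}\le\mathrm e^k$. With the choice of $w$, this gives

$$v_i(x)\le O(p\ln^{k-1}p)\,x^p,\quad\text{and}\quad v_i(x)=0\ \text{ for }x\le z\qquad(i\le k).\tag{8}$$

Now set

$$g_j=\sum_{i=0}^j(u_i+v_i)\quad(j<k),\qquad g_k(x)=g_{k-1}(x)+v_k(x)+(p+1)x^p.$$

Part 2 follows from (7) and (8). For $1\le j<k$, applying (6) to each summand of $g_{j-1}$ gives $xg_{j-1}(x)\le2\lambda G_j(x)$.

It remains to bound $xg_{k-1}(x)$. By (6), the summands $v_i$ contribute at most $2\lambda G_k(x)$. By (7), the summands $u_i$ contribute at most

$$O(\lambda)\,xz^p\le O(\lambda)\,(x^{p+1}+z^{p+1})\le O(\lambda)\,(G_k(x)+c(z)).$$

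This proves part 1. $\square$
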